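# Singularities of infinitely deep residual neural networks: a Loewner evolution approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with a sigmoidal activation function extends to complex inputs, where it has poles. These limit the convergence of its Taylor series and, by a theorem of Fefferman, they can reveal its weights. Peluchetti and Favaro (2020, 2021) showed that residual networks (ResNets) with shrinking random parameters converge to diffusion processes as the depth grows. We ask what becomes of the poles in this limit. We show that they accumulate on a random set of positive volume, and that the order in which the layers create them is that of SLE₈, the scaling limit of the Peano curve of a uniform spanning tree. This holds at small scales around a typical singular input, for every width, for all variances of the weights and biases, and for a class of activation functions that includes tanh and the logistic sigmoid. For the tanh ResNet of unit width without biases the description is exact at all scales. In that case the limiting network has a natural boundary of Hausdorff dimension 5/4, and the function it computes does not determine the weights of any block of layers, although at every finite depth it determines all of them.

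## 1. Introduction

Residual networks whose parameters shrink with the depth have well-behaved large-depth limits. Peluchetti and Favaro (2020, 2021) considered blocks of the form $\phi(\Delta W\psi(x)+\Delta b)$, where $\Delta W$ and $\Delta b$ are Brownian increments. They proved that the hidden states and their Jacobians converge to solutions of Itô stochastic differential equations (SDEs). Other scalings, activation functions and weight distributions were studied by Cohen et al. (2021), Hayou (2023), Marion et al. (2025) and Benning et al. (2026). All these results concern real inputs.

When $\psi=\tanh$, the network is an analytic function, and much of its structure is carried by its complex singularities. Their distance from the real inputs controls the growth of high derivatives and the rate of polynomial approximation. Fefferman (1994) recovered the weights of a generic feedforward tanh network from the way its singularities accumulate, one layer at a time; see also Vlačić and Bölcskei (2022). At finite depth the singularities form a null set, around which the network can be continued. It is natural to ask what this set becomes when there are infinitely many layers.

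A short computation suggests the answer. At a small displacement $\xi$ from a pole, a neuron feels mostly its own self-connection, so that $d\xi\approx dW/\xi$. By Itô's formula, $w=\xi^2/2$ then satisfies
$$dw\approx dW+\frac{dt}{4w}.$$
This is the equation of the Schramm–Loewner evolution (Schramm, 2000) with parameter $\kappa=8$. Lawler et al. (2004) identified it as the scaling limit of the curve that winds around a uniform spanning tree. The Loewner drift is the Itô correction, so no choice of hyper-parameters changes $\kappa$.

### 1.1 Our contributions

We prove that the singular sets of finite ResNets converge, layer by layer, to the set of inputs that the limiting diffusion drives into a pole (Theorem 1). Our main result is that, at any width, this set is locally swept out in the order of SLE₈ (Theorem 2). The difficulty is that, beyond unit width, there is no invariant planar domain and no Loewner chain. The neuron that approaches a pole drives all the others with unbounded coefficients, and they feed complex noise back into it. For unit width we also find a natural boundary (Theorem 4) and prove that identifiability is lost in the limit (Theorem 5).

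The closest earlier work is Dubédat (2003). Starting from SLE, he derived an autonomous SDE for the normalized Loewner map, and showed that for $\kappa=8$ this map becomes a local martingale in a half-strip. The identity in our Proposition 3 is his computation read backwards, and we claim no novelty for the identity itself. Planar holomorphic flows related to SLE were also studied by Ivanov et al. (2014) and by Shekhar and Margarint (2020). We know of no earlier work in which SLE arises from the singularities of a neural network.

### 1.2 Organization of the paper

Section 2 collects the facts on SLE₈ that we use. Section 3 treats ResNets of arbitrary width, and Section 4 treats unit width. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Preliminaries on Loewner evolutions, and notation

Let $\mathbb H$ be the upper half-plane and $B$ a standard real Brownian motion (BM). For $w\neq0$, let $h_u(w)$ solve
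$$dh_u=dB_u+\frac{du}{4h_u},\qquad h_0=w. \tag{1}$$
Up to a linear time change, this is the centered chordal SLE₈ flow. It commutes with complex conjugation, so in the lower half-plane it generates a mirror image. We use scale invariance, the domain Markov property, and the following known results.

**(F1)** Almost surely there is a continuous curve $\Gamma$ from $0$ to $\infty$, with range $\overline{\mathbb H}$, such that $h_u(w)$ reaches $0$ exactly when $\Gamma$ first visits $w$. The map $h_u:\mathbb H\setminus\Gamma[0,u]\to\mathbb H$ is a conformal bijection, and $\Gamma[u,\infty)$ is the closure of $\mathbb H\setminus\Gamma[0,u]$ (Lawler et al., 2004; Rohde and Schramm, 2005).

**(F2)** Up to parametrization, the time reversal of $\Gamma$ is a chordal SLE₈ from $\infty$ to $0$ (Lawler et al., 2004).

**(F3)** Stop $\Gamma$ at its first visit to a fixed point of $\mathbb H$. Inside $\mathbb H$, the boundary of its range consists of two curves of SLE₂ type. This boundary, and every nondegenerate continuum in it, has Hausdorff dimension $5/4$ almost surely (Miller and Sheffield, 2017; Beffara, 2008).

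**(F4)** For a tuple $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_k)$ of distinct complex numbers, let $\mu_{\boldsymbol\zeta}$ be the law of the order in which whole-plane space-filling SLE₈ visits them. It is continuous in $\boldsymbol\zeta$ and invariant under similarities, including reflections. As $r\downarrow0$, the order in which $\Gamma$ visits $i+r\zeta_1,\dots,i+r\zeta_k$ converges in law to $\mu_{\boldsymbol\zeta}$, locally uniformly in $\boldsymbol\zeta$ (Miller and Sheffield, 2017; Holden and Sun, 2018, Sections 2.2 and 3).

The curve in (F4) is the scaling limit of the Peano curve of the uniform spanning tree of $\mathbb Z^2$ (Holden and Sun, 2018, Theorem 1.1).

Throughout, $D$ is the width, $L$ is the depth, $T$ is the terminal time and $\Delta t=T/L$. Coordinates are written $x^1,\dots,x^D$, and $\mathbf 1$ is the vector of ones. Boldface $\mathbf x_t$ denotes the finite network and $x_t$ its limit.

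## 3. Infinitely deep ResNets with complex inputs

**Assumption 1 (activation functions).** The function $\phi$ is meromorphic on $\mathbb C$, real and finite on $\mathbb R$, with $\phi(0)=0$ and $\phi'(0)\ne0$. The function $\psi$ is nonconstant, real and bounded on $\mathbb R$, and has only simple poles. It is of the form $Q(x)$ or $Q(e^{cx})$, with $Q$ rational and $c>0$.

For example, $\psi$ may be tanh or the logistic sigmoid, and $\phi$ may be the identity, tanh or swish.

**Assumption 2 (fully i.i.d. parameters).** The weights and biases are the increments of $W$ and $\beta b$, where $\beta\ge0$ and $W\in\mathbb R^{D\times D}$, $b\in\mathbb R^D$ are independent standard BMs.

Both assumptions are in force from now on. We normalize $\phi'(0)=1$ and put $\gamma=\phi''(0)/2$. Arbitrary variances $\sigma_w^2>0$ and $\sigma_b^2\ge 0$ reduce to this case by rescaling time and the argument of $\phi$. The ResNet with input $z$ is
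$$\mathbf x_{t+\Delta t}=\mathbf x_t+\phi\big(\Delta W_t\,\psi(\mathbf x_t)+\beta\,\Delta b_t\big),\qquad \mathbf x_0=z, \tag{2}$$
which we continue beyond time $T$ when convenient. The limiting SDE of Peluchetti and Favaro (2021) is
$$dx_t=dW_t\,\psi(x_t)+\beta\,db_t+\gamma\,\Sigma(x_t)\mathbf 1\,dt,\qquad \Sigma(x)=\beta^2+\sum_{j=1}^D\psi(x^j)^2 . \tag{3}$$
We now take $z\in\mathbb C^D$. The parameters remain real.

### 3.1 The singular set

Let $\mathcal P$ be the set of poles of $\psi$, and let $\rho(x)=\min_j\operatorname{dist}(x^j,\mathcal P)$. Let $\tau_n(z)$ be the first time at which $\rho(x_t(z))\le1/n$, and call $\tau(z)=\lim_n\tau_n(z)$ the *absorption time* of $z$.

We truncate $\psi$ near its poles and apply the theory of stochastic flows (Kunita, 1990, Chapter 4). This gives a version of the solution for which $\tau$ is lower semicontinuous. On $\{t<\tau(z)\}$, the map $x_t(z)$ is jointly continuous and is holomorphic in $z$, with invertible Jacobian. The *singular set* is the closed set
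$$K_T=\{z\in\mathbb C^D:\tau(z)\le T\}.$$
It does not meet $\mathbb R^D$.

Similarly, let $\tau^L(z)$ be the first time at which the evaluation of (2) meets a pole of $\psi$ or $\phi$, and let $K^L_T=\{\tau^L\le T\}$. This is a Lebesgue-null set, since each layer removes a proper analytic subset from a connected open set containing $\mathbb R^D$. For a set $A$, write $\tau(A)=\inf_A\tau$ and $\tau^L(A)=\inf_A\tau^L$.

**Theorem 1.** *Almost surely, the following hold.*

1. *For every $T>0$, the set $K_T$ has positive Lebesgue measure.*
2. *For every compact $\mathcal C\subset\mathbb C^D$ and every $t<\tau(\mathcal C)$, we have $\tau^L(\mathcal C)>t$ for large $L$, and $\mathbf x-x\to0$ uniformly over $\mathcal C$ and over the layers in $[0,t]$.*
3. *For every open $\mathcal U\subset\mathbb C^D$, we have $\limsup_L\tau^L(\mathcal U)\le\tau(\mathcal U)$.*

Thus every limit point of the sets $K^L_T$ lies in $K_T$, and every $z$ with $\tau(z)<T$ is a limit of points of $K^L_T$. The function $\tau$ records the depth at which a singularity first appears near $z$.

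### 3.2 The order in which singularities appear

We look at $\tau$ along a random complex line through a random singular input.

**Theorem 2.** *Let $(z,v)\in\mathbb C^D\times\mathbb C^D$ have a density and be independent of the parameters, with $\Pr(z\in K_T)>0$. Let $\zeta_1,\dots,\zeta_k\in\mathbb C$ be distinct. Conditionally on $z\in K_T$, as $r\downarrow0$, the times*
$$\tau(z+r\zeta_1v),\ \dots,\ \tau(z+r\zeta_kv)$$
*are distinct with probability tending to one, and their order converges in law to $\mu_{\boldsymbol\zeta}$.*

The limit does not depend on $D$, $T$, $\beta$, $\phi$, $\psi$, or the law of $(z,v)$. In particular, the drift produced by $\phi''(0)\neq0$ leaves no trace, although it has a double pole.

**Remark 1.** Theorem 2 covers ResNets with a Gaussian input layer $A\in\mathbb R^{D\times Z}$, for $Z\ge4$. Indeed, if $(z,v)$ has a density on $\mathbb C^Z\times\mathbb C^Z$, then $(Az,Av)$ has a density on $\mathbb C^D\times\mathbb C^D$.

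**Remark 2.** Part 3 of Theorem 1 depends on Theorem 2. Its proof needs to know that no open set of inputs is absorbed all at once. This property distinguishes SLE₈ from SLE$_\kappa$ with $4<\kappa<8$.

## 4. Infinitely deep ResNets of unit width

In this section $D=1$, $\psi=\tanh$ and $\beta=\gamma=0$, so that $dx_t=\tanh(x_t)\,dW_t$. The flow commutes with $z\mapsto-z$, $z\mapsto\bar z$ and $z\mapsto z+i\pi$. It is therefore enough to describe it on the half-strip
$$S=\{z:\operatorname{Re}z>0,\ 0<\operatorname{Im}z<\pi/2\}.$$
The map $\Psi=-\coth^2$ sends $S$ conformally onto $\mathbb H$, and sends $i\pi/2,\,0,\,\infty$ to $0,\,\infty,\,-1$.

**Proposition 3** (cf. Dubédat, 2003). *Put*
$$X_t=e^{2W_t-t},\qquad u(t)=4\int_0^tX^2\,dt,\qquad B_{u(t)}=-2\int_0^tX\,dW .$$
*Extend the BM $B$ independently beyond $u(\infty)$, and let $h$ and $\Gamma$ be as in Section 2. Then, for $z\in S$,*
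$$x_t(z)=\Psi^{-1}\big(h_{u(t)}(\Psi(z))/X_t\big),\qquad K_t\cap S=\Psi^{-1}\big(\Gamma[0,u(t)]\cap\mathbb H\big).$$

So the singular set is traced by a chordal SLE₈ in $S$, started at the pole $i\pi/2$ and aimed at $0$. The network is a conformal map from $S\setminus K_T$ onto $S$. The next theorem shows that $K_T$ obstructs the continuation of the output itself, and not only of the hidden states.

**Theorem 4.** *Almost surely, $S\cap\partial K_T$ has Hausdorff dimension $5/4$, and $x_T$ has no meromorphic continuation across any of its points.*

At finite depth, with $\phi$ the identity, the singularities reveal the weights. The function $\mathbf x_T$ has a unique continuation to the complement of a countable closed set. As $\xi\downarrow0$, the first layer sends $i\pi/2+\xi$ to a point with real part $\xi+\Delta W_0\coth\xi$, and the remaining layers add a bounded amount. Hence $\xi\,\mathbf x_T(i\pi/2+\xi)\to\Delta W_0$. Removing the first layer and repeating recovers every weight, almost surely. In the limit no procedure can do this.

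**Theorem 5.** *For all $0\le t_1<t_2\le T$ and every measurable map $F$,*
$$\Pr\Big(F\big(x_T|_{\mathbb R}\big)=(W_t-W_{t_1})_{t\in[t_1,t_2]}\Big)=0 .$$

The function $x_T$ records the region filled by the Peano curve, but not the route by which it was filled.

## 5. Discussion

We showed that the poles of a deep random ResNet condense on a set of positive volume, and that the layers create them in the order of the spanning-tree Peano curve. At general width this description is local: it concerns finitely many points near a typical singular input. We proved the natural boundary and the loss of identifiability only in the setting of Section 4, and we do not know whether they persist at larger widths.

Two other directions seem promising. For a pole of order $n$, the substitution $w=\xi^{n+1}/(n+1)$ formally gives $\kappa=4+4/n$, so double poles should lead to the percolation curve SLE₆. We have not proved this. It would also be of interest to follow $K_T$ in the doubly infinite limit, where many neurons compete to reach a pole first.

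## Appendix A. Proofs

### A.1 One trajectory near a pole

By Assumption 1, $\mathcal P$ has at least two points, and distinct poles are at distance at least $4R_0$ for some $R_0\le1$. The residues take finitely many values. Moreover, $\psi$ is bounded away from $\mathcal P$, and $\psi(p+\xi)=a/\xi+O(1)$ uniformly near each pole $p$, where $a$ is the residue.

Given a state $x$, relabel the coordinates so that $\rho(x)=|x^1-p|$, and set
$$\xi=x^1-p,\qquad w=\frac{\xi^2}{2a},\qquad y=(x^2,\dots,x^D),\qquad R=R_0\wedge\min_{j\ge2}\operatorname{dist}(x^j,\mathcal P),\qquad \epsilon(x)=\frac{|\xi|}{R}.$$
Along a trajectory we freeze $p$ and $R$ at their initial values and write $\epsilon=|\xi|/R$. We work in the region $\{|\xi|<cR,\ |y-y_0|<R/2\}$, where $c$ is a small constant depending only on $D,\psi,\beta,\gamma$. Itô's formula gives
$$dw=dW^{11}+\frac{dt}{4w}+dE, \tag{4}$$
where
$$dE=\Big(\frac{\xi\psi(x^1)}a-1\Big)dW^{11}+\frac\xi a\Big(\sum_{j\ge2}\psi(x^j)\,dW^{1j}+\beta\,db^1\Big)+\Big(\frac{(1+2\gamma\xi)\Sigma(x)}{2a}-\frac a{2\xi^2}\Big)dt .$$
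The diffusion coefficients of $E$ are $O(\epsilon)$ and its drift is $O(\epsilon/|w|)$. The diffusion coefficients of $y$ are $O(1/|\xi|)$ and its drift is $O(1/|w|)$.

As is customary for SLE, we use the clock $ds=dt/|w|^2$. In Sections A.1 and A.2, $B$ is the BM in this clock defined by $dW^{11}=|w|\,dB$. We write $\mathbf O(\Lambda)$ for an Itô differential whose drift and diffusion coefficients in the clock $s$ are bounded by a constant times $\Lambda$. Then
$$dE=|w|\,\mathbf O(\epsilon),\qquad dy=R\,\mathbf O(\epsilon). \tag{5}$$
With $\theta=\arg w$, equation (4) gives
$$d\log|w|=\cos\theta\,dB-\tfrac14\cos2\theta\,ds+\mathbf O(\epsilon),\qquad d\theta=-\sin\theta\,dB+\tfrac14\sin2\theta\,ds+\mathbf O(\epsilon). \tag{6}$$
Without the error term, the generator of $\theta$ is $\frac12(\sin\theta\,\partial_\theta)^2=\frac12\partial_\nu^2$, where $\nu=\log|\tan(\theta/2)|$ and $\sin^2\theta=\operatorname{sech}^2\nu$.

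**Lemma 6 (capture).** *For every $\eta>0$ there are $M>1$ and $\epsilon_0>0$ with the following property. Suppose that $0<\epsilon(x_0)\le\epsilon_0$, and let $s_*$ be the first time at which one of the inequalities*
$$|w_s|<M|w_0|e^{-s/16},\qquad |y_s-y_0|<R/4$$
*fails. Then $G=\{s_*=\infty\}$ has probability at least $1-\eta$. Almost surely on $G$, the process $y_s$ converges and $\tau\le8M^2|w_0|^2$.*

*Proof.* We will take $\sqrt M\epsilon_0<c$, so that (5) and (6) hold up to $s_*$. Their coefficients are bounded, so the trajectory is not absorbed at any finite $s\le s_*$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $[-2,2]$ and $|\chi'|\le1/8$. Define $H$ by $\partial_\nu H=-\chi(\nu)\tanh\nu$. It is constant near $\nu=\pm\infty$, so it is a smooth function of $\theta$ on the whole circle. By (6), the drift of $\log|w|+H$ is
$$-\tfrac14+\tfrac12\big((1-\chi)\operatorname{sech}^2\nu-\chi'\tanh\nu\big)+O(\epsilon)\le-\tfrac18+O(c)\le-\tfrac3{32}.$$
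Hence $\log|w_s/w_0|\le C+N_s-3s/32$, where $N$ is a martingale with $d[N]_s\le C\,ds$. The variable $\sup_s(N_s-s/32)$ has an exponential tail. So, for large $M$, the first inequality fails at $s_*$ with probability at most $\eta/2$.

Up to $s_*$ we have
$$\epsilon_s\le\sqrt M\,\epsilon_0\,e^{-s/32}. \tag{7}$$
By (5), $y_{s\wedge s_*}$ converges and $\mathbb E\sup_{s\le s_*}|y_s-y_0|\le C\sqrt M\epsilon_0R$. For small $\epsilon_0$, the second inequality therefore fails with probability at most $\eta/2$. Finally, $\tau=\int_0^\infty|w_s|^2ds$ on $G$. ∎

Call an absorption *simple* if, as $t\uparrow\tau<\infty$, the state converges to a point with exactly one coordinate in $\mathcal P$.

**Lemma 7 (one neuron at a time).** *For each $z$ with $\rho(z)>0$, the absorption is simple almost surely on $\{\tau(z)<\infty\}$.*

*Proof.* Let $f(x)$ be the probability of simple absorption from $x$. It suffices to show that $\liminf_{\rho(x)\downarrow0}f(x)>0$. Indeed, by Lévy's zero-one law, on $\{\tau<\infty\}$ the sequence $f(x_{\tau_n})$ converges to the indicator of simple absorption.

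Take initial states with $\rho=\rho_n\to0$, attained at the first coordinate. Along a subsequence there is a set $I\ni1$ of indices with the following properties. For $j\in I$, the displacement from the nearest pole, divided by $\rho_n$, has a nonzero limit $\Xi^j_0$, and the residue $a_j$ at that pole is fixed. For $j\notin I$, the distance to $\mathcal P$, divided by $\rho_n$, diverges.

Rescale displacements by $\rho_n$ and time by $\rho_n^4$. Until they leave a compact subset of $(\mathbb C\setminus\{0\})^I$, the coordinates in $I$ have coefficients converging uniformly to those of
$$d\Xi^j=\sum_{l\in I}\frac{a_l}{\Xi^l}\,dW^{jl}.$$
Meanwhile the other coordinates move by $O(\rho_n)$ in probability.

Large controls of short duration on the $W^{j1}$, for $j\in I\setminus\{1\}$, move each such $\Xi^j$ as far as we wish in the direction $\pm a_1/\Xi_0^1$, and leave $\Xi^1$ almost fixed. Choose the signs so that $|\Xi^j|$ increases. Let $\epsilon_0$ correspond to $\eta=1/2$ in Lemma 6. By the support theorem (Stroock and Varadhan, 1972), with positive probability $\Xi$ stays in a compact set and reaches a state with $|\Xi^j|>|\Xi^1|/\epsilon_0$ for all $j\in I\setminus\{1\}$. So the original process reaches $\{\epsilon(x)\le\epsilon_0\}$ with probability bounded below along the subsequence. Lemma 6 then gives simple absorption with conditional probability at least $1/2$. ∎

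### A.2 Nearby trajectories

Fix $x_0$ as in Lemma 6. Constants may now depend on $x_0$. Put
$$J=\exp\Big(-\int_0^t\frac{dt}{4w^2}\Big),\qquad g=\frac{|J|}{|w|},\qquad \sigma=\inf\{s:rg_s\ge\delta\}.$$
If $E$ were absent, $J$ would be the derivative of $w_t$ with respect to $w_0$. Thus $\sigma$ is the time at which a perturbation of size $r$ has grown to relative size $\delta$. The next lemma says that at this time the perturbation is seen only through one complex linear form.

**Lemma 8 (linearization).** *Almost surely on $G$, we have $\sigma<\infty$, and $\sigma\to\infty$ as $r\downarrow0$. There is a random complex linear form $\ell$ on $\mathbb C^D$, nonzero on $G$, with the following property. Let $x^*$ be the solution started at $x_0+rv+o(r)$. As $r\downarrow0$ and then $\delta\downarrow0$, the probability that $G$ occurs and $x^*$ is absorbed by time $\sigma$ tends to zero, and*
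$$\frac{w^*_\sigma-w_\sigma}{rJ_\sigma}\to\ell(v),\qquad y^*_\sigma-y_\sigma\to0$$
*in probability on $G$. Both trajectories are read in the clock of $x$.*

*Proof.* All processes are stopped at $s_*$.

*Step 1: the process $g$.* By (6),
$$d\log g=-\cos\theta\,dB+\mathbf O(\epsilon). \tag{8}$$
By (7), the error terms in (6) and (8) have convergent integrals. In particular, $\log g_s=o(s)$ almost surely. On $G$ the process $\log|w|$ is bounded above, so (6) gives $\int_0^s\cos^2\theta\,ds\ge s/2-o(s)$. The martingale in (8) therefore has infinite quadratic variation, and $\limsup g=\infty$. This proves the assertions on $\sigma$.

By (6) and (8), the drift of $g\,(1+\frac1{20}\cos^2\theta)$ is
$$g\Big(\tfrac12\cos^2\theta+\tfrac1{40}\cos^4\theta+\tfrac1{20}\sin^2\theta-\tfrac14\sin^2\theta\cos^2\theta+O(\epsilon)\Big)\ge\frac g{40},$$
because $c$ is small. Optional stopping gives
$$\mathbb E\int_0^{\sigma\wedge s_*}rg_s\,ds\le42\,\delta. \tag{9}$$

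*Step 2: the difference equation.* Let $\Delta=|w^*-w|/|w|+|y^*-y|$. The coefficients of $E$ and $y$ in the original time are holomorphic in $(\xi,y)$. Their bounds remain valid, with other constants, when $\xi$ is moved by $|\xi|/2$ and $y$ by $R/4$. While $\Delta$ stays below a small constant, $|\xi^*/\xi-1|\le\Delta$ by continuity, and Cauchy's estimates give
$$d(w^*-w)=-\frac{w^*-w}{4ww^*}\,dt+|w|\,\mathbf O(\epsilon\Delta),\qquad d(y^*-y)=\mathbf O(\epsilon\Delta).$$
Set $U=\big((w^*-w)/(rJ),\,(y^*-y)/r\big)\in\mathbb C^D$. Then $\Delta\le r(1+g)|U|$, and hence
$$dU=O(rg|U|^2)\,ds+\mathbf O(\Lambda|U|),\qquad \Lambda=\epsilon\,(g+1/g). \tag{10}$$
By (7) and Step 1, almost surely on $G$ we have $\Lambda_s\le e^{-s/64}$ for all large $s$.

*Step 3: the form $\ell$.* Let $A_s$ be the Jacobian of $(w_s,y_s)$ with respect to $x_0$, taken at fixed original time, with its first row divided by $J_s$. For fixed $s$ we have $U_s\to A_sv$ as $r\downarrow0$. The computation of Step 2, applied to derivatives, gives $dA=(dZ)A$ with $dZ=\mathbf O(\Lambda)$. Consequently $d\log\|A\|$ and $d\log\det A$ are $\mathbf O(\Lambda+\Lambda^2)$. On $G$, it follows that $A_s$ is bounded and converges to an invertible matrix. Let $\ell$ be the first row of this limit.

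*Step 4: the error.* Fix $M'$ and $s_0$. On the event $\{|U_{s_0}|<M',\ s_0<\sigma\wedge s_*\}$, run (10) from $s_0$. Stop at $\sigma\wedge s_*$, or earlier if $|U|\ge M'$ or $\Lambda_s>e^{-s/64}$. Until then $\Delta\le(r+\delta)M'$, so (10) is valid for small $r$ and $\delta$. By (9) and Doob's inequality, the stopped process satisfies
$$\mathbb E\sup_s|U_s-U_{s_0}|\le C\big(M'^2\delta+M'e^{-s_0/64}\big).$$
Choose $M'$ so that $\sup_s|A_sv|<M'-1$ on most of $G$. Next choose $s_0$ so large that the second term is small and that, on most of $G$, the matrix $A_{s_0}$ is close to its limit and $\Lambda_s\le e^{-s/64}$ for $s\ge s_0$. Then take $\delta$ small and let $r\downarrow0$. Outside a subset of $G$ of arbitrarily small probability, the process is stopped at $\sigma$ and $U_\sigma$ is as close as we wish to $A_\infty v$. ∎

### A.3 Comparison with SLE₈

Call a tuple $\omega=(\omega_1,\dots,\omega_k)$ *admissible* if its points are distinct and lie all in $\mathbb H$ or all in $-\mathbb H$. By (F1), the flow (1) absorbs them at finite and distinct times. Let $\hat\mu_\omega$ be the law of their order.

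**Lemma 9.** *Fix $R'>0$ and a compact set $\Omega$ of admissible tuples. Start $k$ solutions of (3), driven by the same parameters, with first coordinates near the same pole and $w^{(m)}=\lambda\omega_m$, where $\omega\in\Omega$. Suppose that all other coordinates are at distance at least $R'$ from $\mathcal P$. As $\lambda\downarrow0$, the law of the order of absorption differs from $\hat\mu_\omega$ by $o(1)$, uniformly over such initial states.*

*Proof.* By compactness we may follow a sequence along which $\omega$ converges. Rescale $w$ by $\lambda$ and time by $\lambda^2$. While $w^{(m)}/\lambda$ stays in a compact subset of $\mathbb C\setminus\{0\}$, the coefficients of $E/\lambda$ and of $y$ are $O(\sqrt\lambda)$. By (4), the rescaled trajectories converge jointly to the solutions of (1), each on compact subintervals of the lifetime of its limit.

For small $\lambda'>0$, the first time at which $|w^{(m)}|/\lambda\le\lambda'$ is therefore close to the absorption time under (1), with high probability. By Lemma 6, the remaining rescaled lifetime is at most $8M^2\lambda'^2$ with probability at least $1-\eta$. So the rescaled absorption times converge jointly in law. Their limits are distinct, so their order converges too. The same argument with $E=0$ shows that $\hat\mu_\omega$ is continuous in $\omega$. ∎

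**Lemma 10.** *Let $\omega_m=\omega_0+\alpha\zeta'_m$, with $\omega_0\notin\mathbb R$ and $\alpha\in\mathbb C\setminus\{0\}$. If $\boldsymbol\zeta'\to\boldsymbol\zeta$ and $|\alpha|/|\operatorname{Im}\omega_0|\to0$, then $\hat\mu_\omega\to\mu_{\boldsymbol\zeta}$.*

*Proof.* By reflection, assume $\omega_0\in\mathbb H$. For $w=h(\omega_0)$, equation (6) holds without error terms, so $\nu$ is a BM. Run the flow until $\nu=0$, that is, until $\theta=\pi/2$. The quantity $\Upsilon=\operatorname{Im}h(\omega_0)/|h'(\omega_0)|$ satisfies $d\log\Upsilon=-\frac12\operatorname{sech}^2\nu\,ds$. The Green function of BM on a half-line gives
$$\mathbb E\int\operatorname{sech}^2\nu\,ds\le\int_0^\infty2\nu\operatorname{sech}^2\nu\,d\nu<\infty,$$
uniformly in $\omega_0$. So at the stopping time $|\alpha|/\Upsilon\to0$ in probability.

By Koebe's one-quarter and distortion theorems, with probability tending to one no $\omega_m$ has been absorbed, and
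$$h(\omega_m)/|h(\omega_0)|=i+\alpha'(\zeta_m+o(1)),\qquad |\alpha'|=|\alpha|/\Upsilon .$$
Conclude by the Markov property, scale invariance and (F4). ∎

**Proof of Theorem 2.** Write $\mathcal A=\{\tau(z)\le T\}$ and fix a small $\eta>0$.

We first move the base point at random, as in Holden and Sun (2018, Lemma 2.3). This will keep the configuration away from the real $w$-axis. Let $\zeta$ be uniform on the unit disc and independent of everything else. As $r\downarrow0$, the law of $(z+r\zeta v,v)$ tends to that of $(z,v)$ in total variation. By continuity of translations in $L^1_{\rm loc}$, the indicator of $\{z+r\zeta v\in K_T\}$ tends in probability to that of $\mathcal A$. After replacing $r$ by $\eta r$ in the statement, it is thus enough to find, on $\mathcal A$, the order of absorption of
$$z_m=z+r(\zeta+\eta\zeta_m)v,\qquad m=1,\dots,k,$$
up to an error that vanishes as $r\downarrow 0$ and then $\eta\downarrow0$.

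Let $\epsilon_0$ correspond to $\eta$ in Lemma 6. By Lemma 7, for large $n$ the event $\mathcal A$ differs by probability at most $\eta$ from
$$\mathcal A_n=\{\tau_n(z)\le T,\ \epsilon(x_{\tau_n}(z))\le\epsilon_0\}.$$
On $\mathcal A_n$, restart the flow at time $\tau_n(z)$. Then $G$ has conditional probability at least $1-\eta$. The state of $z_m$ differs from that of $z$ by $r(\zeta+\eta\zeta_m)v'+o(r)$, where $v'$ is the image of $v$ under the Jacobian of the flow.

On $G$, the form $v\mapsto\ell(v')$ is nonzero and depends only on $z$ and the parameters. Since $v$ has a conditional density, $\ell(v')\neq0$ almost surely on $G$. Lemma 8 therefore gives, at time $\sigma$,
$$\frac{w^{(m)}}{|w|}=\omega_0+\eta\alpha\,(\zeta_m+o(1)),\qquad \omega_0=e^{i\theta}+\alpha\zeta,\qquad \alpha=\frac{rJ\,\ell(v')}{|w|}.$$
Here $o(1)$ tends to zero in probability on $G$ as $r\downarrow0$ and then $\delta\downarrow0$. The modulus $|\alpha|=\delta|\ell(v')|$ does not depend on $r$ for small $r$. The pair $(\theta,\alpha)$ is independent of $\zeta$, so $|\operatorname{Im}\omega_0|\ge\sqrt\eta\,|\alpha|$ outside an event of probability $O(\sqrt\eta)$.

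For $N>1$, let $\Omega$ consist of the tuples $(\omega_0+\eta\alpha\zeta'_m)_m$ with
$$N^{-1}\le|\alpha|\le N,\qquad |\omega_0|\le N,\qquad |\operatorname{Im}\omega_0|\ge\sqrt\eta\,|\alpha|,\qquad |\zeta'_m-\zeta_m|\le\eta .$$
For small $\eta$, this is a compact set of admissible tuples. Fix $\delta$ small, and then fix $N$ large, $R'$ small, and numbers $\lambda_r$ tending slowly to zero. For all small $r$, the event $\mathcal A$ then differs by probability $O(\sqrt\eta)$ from the event that all of the following hold:

- $\mathcal A_n$ occurs, $\sigma<s_*$, and no $z_m$ has been absorbed by time $\sigma$;
- at time $\sigma$ the first coordinates are near the same pole, $|w|\le\lambda_r$, and $(w^{(m)}/|w|)_m\in\Omega$;
- at time $\sigma$ all other coordinates are at distance at least $R'$ from $\mathcal P$.

Given $(z,v,\zeta)$, this event is determined at the stopping time $\sigma$. On it, the strong Markov property and Lemma 9 show that the conditional law of the order is within $o(1)$ of $\hat\mu_\omega$ for some $\omega\in\Omega$. By Lemma 10, $\hat\mu_\omega\to\mu_{\boldsymbol\zeta}$ as $\eta\downarrow0$, uniformly in $\omega\in\Omega$ and in $N$. ∎

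### A.4 Finite networks

**Proof of Theorem 1.** *Part 1.* By monotonicity it suffices to fix $T$. Given $\eta$, choose a set of inputs of positive finite volume on which $0<\epsilon\le\epsilon_0$ and $8M^2|w|^2\le T$. By Lemma 6, the expected proportion of this set lying in $K_T$ is at least $1-\eta$. So $K_T$ is null with probability at most $\eta$, and $\eta$ is arbitrary.

*Part 2.* Replace $\psi$ by a smooth bounded function with bounded derivatives that agrees with it at distance at least $1/n$ from $\mathcal P$. Replace $\phi$ by a smooth compactly supported function that agrees with it near $0$. Then
$$\phi(u)=u+\gamma u^2+O(|u|^3),\qquad |\phi(u)-\phi(u')-(u-u')|\le C(|u|+|u'|)|u-u'|.$$
One step of (2) is thus an Euler step for (3), plus a martingale increment of size $\Delta t$, plus a remainder of size $\Delta t^{3/2}$, in every $L^q$.

Let $e^L(z)$ be the path $\mathbf x(z)-x(z)$ on the grid points of a bounded time interval, with the supremum norm. The Burkholder–Davis–Gundy and Gronwall inequalities give
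$$\|e^L(z)\|_{L^q}\le C_qL^{-1/2},\qquad \|e^L(z)-e^L(z')\|_{L^q}\le C_q|z-z'|.$$
The second quantity is therefore also at most $C_qL^{-1/4}|z-z'|^{1/2}$. For $q>4D$, Kolmogorov's criterion bounds the $L^q$ norm of the supremum of $e^L$ over a ball by $CL^{-1/4}$. By Borel–Cantelli, $e^L\to0$ locally uniformly, almost surely and for all $n$.

If $t<\tau(\mathcal C)$, then $\rho(x)\ge2/n$ on $[0,t]\times\mathcal C$ for some $n$. Also, the Brownian increments tend to zero uniformly. So both truncations are inactive for large $L$.

*Part 3.* Almost surely there is no ball on which $\tau$ is finite and constant. Otherwise, with positive probability, $\tau$ would be constant and bounded by a fixed integer on a fixed rational ball. This contradicts Theorem 2 with $k=2$ and $z$ uniform on that ball.

We now adapt the normal-family argument that locates preimages of poles in complex dynamics. Suppose that part 3 fails. Then there are a ball $\mathcal B$ with center $z_0$ and a time $t$ such that $\tau(z_0)<t<\tau^L(\mathcal B)$ for infinitely many $L$. For these $L$ and all layers $t'\le t$, each coordinate $f$ of $\mathbf x_{t'}$ is holomorphic on $\mathcal B$ and omits $\mathcal P$.

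Let $\mathcal C$ be the closed concentric ball of half the radius. If $p'$ is a pole nearest to the pole $p$, then $|p'-p|$ is bounded above and below, and $(p'-p)/(f-p)$ omits $0$ and $1$. By Schottky's theorem, if this function is large at one point of $\mathcal C$, it is large on all of $\mathcal C$. Hence there is a function $\varpi$, independent of $L$ and $t'$, with $\varpi(0+)=0$, such that for small $\lambda$
$$\min_{\mathcal C}\rho(\mathbf x_{t'})<\lambda\quad\Longrightarrow\quad\max_{\mathcal C}\rho(\mathbf x_{t'})\le\varpi(\lambda).$$
By part 2, the same implication holds for $x_{t'}$ at all times $t'<\tau(\mathcal C)$.

By lower semicontinuity, $\tau(\mathcal C)\in(0,t)$ is attained at some point of $\mathcal C$. Along a sequence $t'\uparrow\tau(\mathcal C)$, the trajectory of that point has $\rho\to0$. The same is then true of every point of $\mathcal C$. So $\tau$ is constant on $\mathcal C$, a contradiction. ∎

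### A.5 Unit width

**Proof of Proposition 3.** For $Y=\Psi(x)$, Itô's formula gives
$$dY=-2(1+Y)\,dW+\frac{(1+Y)(1+3Y)}Y\,dt,\qquad dX=X(2\,dW+dt).$$
Therefore
$$d(XY)=-2X\,dW+\frac{X^2}{XY}\,dt=dB+\frac{du}{4XY},$$
which is (1). By uniqueness, $X_t\Psi(x_t(z))=h_{u(t)}(\Psi(z))$. The right side stays in $\mathbb H$ until it reaches $0$. So $x_t(z)$ stays in $S$ until it reaches $i\pi/2$, and (F1) identifies $K_t\cap S$. ∎

We record three consequences. First, $-X$ also solves (1), so
$$h_{u(t)}(-1)=-X_t,\qquad h'_{u(t)}(-1)=e^{-t}. \tag{11}$$
Second, (F1) applied to the reversed curve gives
$$\Gamma[0,u]=\overline{\mathbb H\setminus\Gamma[u,\infty)}\qquad(u>0). \tag{12}$$
Third, for $u_1<u_2$, the open set $\mathbb H\setminus(\Gamma[0,u_1]\cup\Gamma[u_2,\infty))$ is nonempty. Otherwise (12) would give $\Gamma[0,u_2]=\Gamma[0,u_1]$, whereas the half-plane capacity increases strictly. Thus *every open time interval contains all the visits of $\Gamma$ to some rational point of $\mathbb H$.*

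**Proof of Theorem 4.** Take a point of $\mathbb H\cap\partial\Gamma[0,u(T)]$ other than $\Gamma(u(T))$. By continuity, the curve avoids a neighborhood of it for some time after $u(T)$. During that time it first visits some rational point. So in this neighborhood the boundary agrees with one of the countably many boundaries in (F3). It follows that $S\cap\partial K_T$ has dimension at most $5/4$, and that every nondegenerate continuum in it has dimension $5/4$.

Let $\mathcal B\subset S$ be a disc centered on $\partial K_T$, and let $V$ be a component of $\mathcal B\setminus K_T$. By (12), $\mathcal B$ contains interior points of $K_T$. So $\mathcal B\cap\partial V$ separates $\mathcal B$, and therefore contains a nondegenerate continuum. This gives the lower bound on the dimension.

Suppose that $x_T|_V$ extends meromorphically to $\mathcal B$. Since $x_T:S\setminus K_T\to S$ is a homeomorphism, the extension is nonconstant and maps $\mathcal B\cap\partial V$ into $\partial S\cup\{\infty\}$. The preimage of this set under a nonconstant meromorphic function has dimension at most one, a contradiction. ∎

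**Proof of Theorem 5.** For a rational point $q\in\mathbb H$, let $u_q$ be the time of the last visit of $\Gamma$ to $q$. Let $\mathcal G_q$ be the σ-field generated by the unparametrized curve after $u_q$. Almost surely $u(t_1)<u_q<u(t_2)$ for some $q$. It suffices to work on this event for a fixed $q$.

The time $u_q$ is a stopping time for the reversed curve. By (F2) and the Markov property, conditionally on $\mathcal G_q$, the reversal of $\Gamma|_{[0,u_q]}$ is an SLE₈ in the remaining domain.

By (12), $\mathcal G_q$ determines the sets $\Gamma[0,u]$ for $u\ge u_q$. It therefore determines their capacities, their normalized conformal maps and the driving function, and hence the maps $h_u$ for $u\ge u_q$. By (11) and Proposition 3, it determines $x_T$, the time $t_q$ with $u(t_q)=u_q$, and $W_{t_q}$.

On the event in the theorem, $\mathcal G_q$ then also determines $W$ on $[t_1,t_q]$. This gives $X$, $u$ and $B$ on the same interval, since $dB=-dX+du/(4X)$. Solving (1) backwards from $u_q$ and continuing analytically, we recover $h_u^{-1}$, and so $\Gamma[0,u]$, for every $u\in[u(t_1),u_q]$.

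Thus a nontrivial initial segment of the reversed SLE₈ coincides with a $\mathcal G_q$-measurable curve. Its driving BM would then agree with a prescribed function on an interval of positive length. This has conditional probability zero. ∎

## References

V. Beffara. The dimension of the SLE curves. *Annals of Probability*, 36, 2008.

F. Benning, I. Nourdin and G. Peccati. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.

A.-S. Cohen, R. Cont, A. Rossier and R. Xu. Scaling properties of deep residual networks. *International Conference on Machine Learning*, 2021.

J. Dubédat. SLE and triangles. *Electronic Communications in Probability*, 8, 2003.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

S. Hayou. On the infinite-depth limit of finite-width neural networks. *Transactions on Machine Learning Research*, 2023.

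N. Holden and X. Sun. SLE as a mating of trees in Euclidean geometry. *Communications in Mathematical Physics*, 364, 2018.

G. Ivanov, A. Tochin and A. Vasil'ev. General slit Löwner chains. arXiv:1404.1253, 2014.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

G. F. Lawler, O. Schramm and W. Werner. Conformal invariance of planar loop-erased random walks and uniform spanning trees. *Annals of Probability*, 32, 2004.

P. Marion, A. Fermanian, G. Biau and J.-P. Vert. Scaling ResNets in the large-depth regime. *Journal of Machine Learning Research*, 26, 2025.

J. Miller and S. Sheffield. Imaginary geometry IV: interior rays, whole-plane reversibility, and space-filling trees. *Probability Theory and Related Fields*, 169, 2017.

S. Peluchetti and S. Favaro. Infinitely deep neural networks as diffusion processes. *International Conference on Artificial Intelligence and Statistics*, 2020.

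S. Peluchetti and S. Favaro. Doubly infinite residual neural networks: a diffusion process approach. *Journal of Machine Learning Research*, 22, 2021.

S. Rohde and O. Schramm. Basic properties of SLE. *Annals of Mathematics*, 161, 2005.

O. Schramm. Scaling limits of loop-erased random walks and uniform spanning trees. *Israel Journal of Mathematics*, 118, 2000.

A. Shekhar and V. Margarint. Complex solutions to Bessel SDEs and SLEs. arXiv:2001.02735, 2020.

D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 3, 1972.

V. Vlačić and H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. *Constructive Approximation*, 55, 2022.
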